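# Large-Battery Capacity Asymptotics for the Two-hop Channel with an Energy Harvesting Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-hop channel whose relay is powered only by its received signal and has a battery of size $U$. We determine how fast the capacity $C_U$ approaches its infinite-battery value $C_\infty$. We assume finite alphabets, a noiseless first hop, a second hop with linearly independent rows, and an energy-limited regime in which the optimal inputs use every symbol and have nonconstant energies. Let $k$ be the lowest order at which the moments of the harvested and the spent energy differ under these inputs. Then $C_\infty-C_U$ has exact order $U^{-((k-2)2^k+2)}$. When $k\ge3$ and the second hop is also noiseless, we find the leading constant in closed form. For example, a binary relay that harvests and spends one unit per pulse, and drains $\ell\in(0,1)$ units in every slot, loses $(50\pi^6/729+o(1))\,\ell^8(1-\ell^2)U^{-10}$ nats per slot. Under the same regularity conditions, a noisy first hop that makes the harvested energy random forces a loss of order at least $U^{-2}$.

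## I. Introduction

A radio signal carries energy as well as information, so a relay can be powered by the signal that it forwards. Such a relay needs a battery to cover the differences between what it receives and what it spends. The basic design question is how much capacity is lost because this battery is finite.

For a transmitter that harvests energy from its environment, Ozel and Ulukus found the Gaussian capacity with unlimited storage [1]. With finite storage, Shaviv, Nguyen and Özgür approximated it within a constant [2]. The binary channel with a unit battery was characterized by Tutuncuoglu et al. [3], and Shemuel, Sabag and Permuter showed how to compute its capacity [4]. Losses of roughly inverse-square order in the storage size are familiar from dc-constrained codes [5] and from power control [6].

The joint transfer of information and energy was formulated by Varshney [7], and an interactive version was studied by Popovski, Fouladgar and Simeone [8]. Fouladgar and Simeone found the capacity of a two-hop channel with a harvesting relay and unlimited storage [9]. Abdollahi Bafghi, Mirmohseni and Aref then asked how a finite battery changes this limit [10], [11]. They derived achievable rates for a binary relay that needs $m$ received pulses to send one, and they left the converse open.

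In this paper, we answer their question for large batteries, in the energy-limited regime of Section II. A relay differs from an ordinary harvesting transmitter because the fluctuations of its energy supply are the message. Its output can follow those fluctuations without wasting rate, and the loss depends on how well it can do so. Our results are as follows.

- For a noiseless first hop, the loss has exact order $U^{-2},U^{-10},U^{-34},U^{-98},\dots$, according to whether the moments of harvested and spent energy first differ at order $k=2,3,4,5,\dots$. If the two laws agree, a fixed finite battery loses nothing. The binary model of [11, Sec. III] has $k=2$.
- For every $k\ge3$, we give explicit upper and lower bounds on the leading constant. They coincide when the second hop is noiseless. For $k=2$ we determine only the order.
- If noise in the first hop makes the harvested energy random, the loss is at least of order $U^{-2}$, whatever the moments.

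Our proofs track the receiver's posterior law of the battery level, as is done in smart-meter privacy [12]. They use Skibinsky's formula for the range of a moment [13], [14] and the occupation-measure approach to averaging [15]. The relay has to couple two random walks, as in strong approximation [16], but the coupling must be causal in the sense of [17]. The outer code is block Markov, as in [11].

Section II gives the model. Section III treats a noiseless first hop, and Section IV a noisy one. Section V evaluates examples, and Section VI concludes. The lemmas are proved in the appendices.

**Notation:** Logarithms are natural, $X^j=(X_1,\dots,X_j)$, and $h=1/U$. The letter $C$ without a subscript denotes positive constants that do not depend on $U$ or on the block length. Limits are taken as $U\to\infty$ unless stated otherwise.

## II. System Model

The hops are independent memoryless channels $W_1(y_2|x_1)$ and $W_2(y_3|x_2)$ with finite alphabets. Receiving $y_2$ gives the relay $a(y_2)\ge0$ units of energy, and sending $x_2$ costs $c(x_2)\ge0$ units. Let $E_{\max}$ be the largest value of $a$ or $c$. The battery starts at $B_1=U$ and obeys
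$$c(X_{2,t})\le B_t,\qquad B_{t+1}=\min\{B_t-c(X_{2,t})+a(Y_{2,t}),\,U\}.\tag{1}$$
We write $O_t\in[0,E_{\max}]$ for the energy lost to overflow in slot $t$.

A code maps a uniform message $M$ to $X_1^n$, maps $Y_2^{t-1}$ to $X_{2,t}$, and estimates $M$ from $Y_3^n$. It must satisfy (1) with probability one. The capacity $C_U$ is the supremum of the rates achievable with vanishing average error probability.

The model of [11] is binary, with $a(y)=y$ and $c(x)=mx$. Its random energy loss is included by appending the harvested amount to $Y_2$.

The infinite-battery value [9] is
$$C_\infty=\max_{P_1,P_2:\ \mathbb E c(X_2)\le \mathbb E a(Y_2)}\ \min\{I(X_1;Y_2),\,I(X_2;Y_3)\}.\tag{2}$$
We make two assumptions throughout.

- **(A1)** The functions $\bar a(x)=\mathbb E[a(Y_2)|X_1=x]$ and $c$ are not constant, and each of $W_1,W_2$ has linearly independent rows.
- **(A2)** $C_\infty$ is smaller than the unconstrained capacity of each hop, and (2) is attained by inputs $P_1,P_2$ of full support.

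For binary channels, independence of the rows is the condition $q_1+q_2\ne1$ of [11], and full support is automatic when $C_\infty>0$.

Problem (2) is concave and satisfies Slater's condition. Hence there are $w_1,w_2,\nu\ge0$ with $w_1+w_2=1$ such that $(P_1,P_2)$ maximizes
$$w_1I(X_1;Y_2)+w_2I(X_2;Y_3)+\nu(\mathbb Ea-\mathbb Ec),$$
with value $C_\infty$. The first part of (A2) gives $\nu>0$. Full support and (A1) then give $w_1,w_2>0$. So both mutual informations equal $C_\infty$, and the two mean energies have a common value $\bar e$.

Let $\lambda_i=\nu/w_i$, and let $Q_i$ be the output law of $W_i$ under $P_i$. We discard outputs that never occur. Stationarity gives, for every input $x$,
$$D(W_1(\cdot|x)\|Q_1)=C_\infty-\lambda_1(\bar a(x)-\bar e),\qquad D(W_2(\cdot|x)\|Q_2)=C_\infty+\lambda_2(c(x)-\bar e).\tag{3}$$
For noiseless hops, this says that $P_1\propto e^{\lambda_1a}$ and $P_2\propto e^{-\lambda_2c}$.

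Finally, $A=a(Y_2)-\bar e$ and $S=c(X_2)-\bar e$ are the centered energies under $P_1$ and $P_2$. In a code, their values in slot $t$ are $A_t$ and $S_t$. We put $\sigma^2=\mathbb ES^2$.

## III. Two-Hop Energy Harvesting Relay Channel With Large Battery: Noiseless First Hop

In this section $Y_2=X_1$. If $A$ and $S$ have different laws, define
$$k=\min\{j:\mathbb EA^j\ne\mathbb ES^j\}\ge2,\qquad \Delta=\mathbb EA^k-\mathbb ES^k,\qquad \alpha=(k-2)2^k+2.$$
By (A1), there are functions $g_i$ with $\mathbb E[g_i(Y_3)|X_2]=S^i$. We choose $g_1$ of least variance under $Q_2$ and put
$$\rho=\sigma^2/\mathbb Eg_1(Y_3)^2\in(0,1].$$
A noiseless second hop has $\rho=1$.

### A. Main result

**Theorem 1.** *Assume (A1), (A2) and a noiseless first hop.*

*(a) If $A$ and $S$ have the same law, then $C_U=C_\infty$ for all $U\ge E_{\max}$.*

*(b) If $k=2$, then $C_\infty-C_U=\Theta(U^{-2})$.*

*(c) If $k\ge3$, let $s_j=2^{k-j}-2$, $b_j=\int_0^1[p(1-p)]^{s_j}dp$, and*
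$$\kappa=\frac{w_1w_2\sigma^2}{2}\left(\frac{\Delta}{k\sigma^2}\right)^{2^k}\ \prod_{j=1}^{k-1}\left(\frac{\pi}{j\,b_j}\right)^{2^j}.\tag{4}$$
*Then*
$$\rho^{2^k-1}\kappa\le\liminf U^\alpha(C_\infty-C_U)\le\limsup U^\alpha(C_\infty-C_U)\le\kappa .$$
*In particular, $C_U=C_\infty-(\kappa+o(1))U^{-\alpha}$ when both hops are noiseless.*

*Remark:* The mechanism is a cascade in the receiver's posterior law of the battery. The mismatch $\Delta$ pushes its $k$-th moment steadily in one direction. The relay cancels this push by letting the $(k-1)$-th moment fluctuate. Keeping that moment within its range requires a small drift, which is supplied by fluctuations of the $(k-2)$-th moment, and so on. Each stage squares a small quantity, and only the drift of the mean costs rate.

*Proof:* We use the following facts about probability measures on $[0,1]$ [13], [14, Ch. 1]. Given the moments $\mu^{j-1}$, the $j$-th moment ranges over an interval $[\mu_j^-,\mu_j^-+r_j]$, where $r_1=1$. If $r_j>0$, the *canonical moment* $p_j=(\mu_j-\mu_j^-)/r_j$ satisfies
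$$r_{j+1}=r_j\,p_j(1-p_j).\tag{5}$$
If $r_j=0$, then $r_{j+1}=0$. The map $\mu^j\mapsto p^j$ is a smooth bijection, with smooth inverse, from the interior of the set of moment vectors onto $(0,1)^j$.

The scales of the cascade are $\varepsilon_j=h^{(k-2)2^{k-j}}$ for $0\le j\le k$. They satisfy
$$\varepsilon_k=h^{k-2},\qquad\varepsilon_{j-1}=\varepsilon_j^2,\qquad h^2\varepsilon_0=U^{-\alpha}.$$

### B. Converse

The first lemma also holds for a noisy first hop.

**Lemma 1.** *Suppose that $C_U>0$ and $\gamma>C_\infty-C_U$. Then there are codes of arbitrarily large length $n$ with*
$$w_1D(P_{Y_2^n}\|Q_1^n)+w_2D(P_{Y_3^n}\|Q_2^n)+w_2I(X_2^n;Y_3^n|M)+\nu\sum_t\mathbb EO_t\le n\gamma.\tag{6}$$
*In particular, $C_U\le C_\infty$.*

*Proof:* See Appendix A.

Take such a code with $\gamma=C_\infty-C_U+U^{-\alpha-1}$ and $n\ge U^{\alpha+2}$. We may assume that $\gamma\le1$. Let $\mathbb E_t$ denote expectation given $Y_3^{t-1}$, and let $\bar{\mathbb E}$ denote expectation with $t$ uniform on $\{1,\dots,n\}$. Put
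$$\mu_{j,t}=\mathbb E_t(B_t/U)^j,\qquad \delta\mu_j=\mu_{j,t+1}-\mu_{j,t}.$$

**Lemma 2.** *For $1\le j\le k$,*
$$\mathbb E_t\delta\mu_j+\sum_{i=1}^{j-1}\binom ji h^i\,\mathbb E_t[\delta\mu_{j-i}\,g_i(Y_{3,t})]=\mathbf 1\{j=k\}\Delta h^k+\eta_{j,t},\tag{7}$$
*where $\bar{\mathbb E}|\eta_{j,t}|\le Ch\sqrt\gamma$. Moreover,*
$$\bar{\mathbb E}(\delta\mu_j)^2\le2\bar{\mathbb E}|\mathbb E_t\delta\mu_j|+1/n.\tag{8}$$

*Proof:* See Appendix B.

Suppose that $k=2$. The case $j=1$ gives $\bar{\mathbb E}(\delta\mu_1)^2\le Ch\sqrt\gamma+1/n$. Averaging (7) for $j=2$ then gives
$$|\Delta|h^2\le Ch\,(h\sqrt\gamma+1/n)^{1/2}+Ch\sqrt\gamma+1/n .$$
Hence $\gamma\ge h^2/C$, which is the converse in (b).

For $k\ge3$ the scales $\varepsilon_j$ separate, and we can pass to a limit.

**Lemma 3.** *Let $k\ge3$ and $L=\liminf U^\alpha(C_\infty-C_U)<\infty$. There are a random moment vector $\mu^{k-1}$ and square-integrable variables $\xi_0,\dots,\xi_{k-1}$ such that*
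$$\mathbb E[\xi_{k-1}|\mu^{k-1}]=\frac{\Delta}{k\sigma^2},\qquad L\ge\frac{\rho\, w_1w_2\sigma^2}{2}\,\mathbb E\xi_0^2.\tag{9}$$
*Moreover, almost surely, for all $1\le j<k$ and all convex $C^2$ functions $\psi$ on $[0,1]$,*
$$\rho\,\mathbb E[\xi_j^2\psi''(\mu_j)\,|\,\mu^{j-1}]\le2j\,\mathbb E[\xi_{j-1}\psi'(\mu_j)\,|\,\mu^{j-1}].\tag{10}$$

*Proof:* See Appendix C.

Define $K'_{k-1}=(\Delta/(k\sigma^2))^2$ and $K'_{j-1}=(\pi\rho K'_j/(jb_j))^2$. We show by downward induction that
$$\mathbb E[\xi_j^2|\mu^j]\ge K'_j\,r_{j+1}^{-s_j}\quad\text{almost surely.}\tag{11}$$
For $j=k-1$ we have $s_j=0$, so (11) follows from (9) and Jensen's inequality, with the convention $0^0=1$.

Assume (11) for some $j\ge1$, and fix $\mu^{j-1}$ with $r_j>0$. On the range of $\mu_j$, let
$$\theta=\min\{\rho K'_jr_{j+1}^{-s_j},N\},$$
where $N$ is large. By (5), $\theta$ is a positive continuous function of $\mu_j$. Combining (10), (11) and $2xy\le x^2+y^2$ gives
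$$j^2\,\mathbb E[\xi_{j-1}^2|\mu^{j-1}]\ge\mathbb E[\theta\psi''-(\psi')^2\,|\,\mu^{j-1}].\tag{12}$$
Let $y(x)=\int_{\mu_j^-}^x1/\theta$, and let $y_*$ be its value at the right end of the range. For $0<\omega<\pi/y_*$, choose
$$\psi'(x)=\omega\tan\big(\omega(y(x)-y_*/2)\big)$$
on the range, and extend $\psi'$ linearly outside it. Then $\theta\psi''-(\psi')^2=\omega^2$ on the range. So the left side of (12) is at least $\pi^2/y_*^2$.

As $N\to\infty$, (5) gives $y_*\to r_j^{1+s_j}b_j/(\rho K'_j)$. Since $s_{j-1}=2s_j+2$, this proves (11) for $j-1$.

If $r_j=0$, take $\psi'$ to vanish at the only possible value of $\mu_j$, with arbitrarily large slope. The left side of (12) is then infinite, so this case has probability zero.

Thus $\mathbb E\xi_0^2\ge K'_0$. Unrolling the recursion and using (9) gives $L\ge\rho^{2^k-1}\kappa$.

### C. Achievability

The following lemma reduces code design to the design of a causal coupling.

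**Lemma 4.** *Let $U\ge E_{\max}$. Let $(V,X_1^n,X_2^n)$ be jointly distributed, with each $X_{2,t}$ a function of $(V,X_1^t)$. Suppose that almost surely*
$$\sum_{t=i}^{j}(S_t-A_t)\le U-E_{\max}\quad\text{for all }i\le j.\tag{13}$$
*Then*
$$C_U\ge\frac{\min\{H(X_1^n|V),\,I(X_2^n;Y_3^n)\}}{n+CU}.$$

*Proof:* See Appendix D.

Here $V$ will be the relay's randomness. By (3) and data processing, every input law satisfies
$$I(X_2^n;Y_3^n)\ge nC_\infty+\lambda_2\sum_t\mathbb ES_t-D(P_{X_2^n}\|P_2^n).\tag{14}$$
Our couplings may declare a *failure*. From then on the relay uses its cheapest symbol, and from the next step the transmitter uses its most energetic symbol. Changing the input law by $\epsilon$ in total variation changes $I(X_2^n;Y_3^n)$ by $O(1+n\epsilon)$.

*Part (a):* Let $X_{1,t}$ be i.i.d. $P_1$. Draw $X_{2,t}$ from $P_2$ conditioned on $S_t=A_t$. Apply Lemma 4 and let $n\to\infty$.

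*Part (b):* Let $n=\lceil U^4\rceil$ and let $X_{1,t}$ be i.i.d. $P_1$. Put $Z_1=1/2$, $Z_{t+1}=Z_t+h(A_t-S_t)$ and $d_t=Z_t(1-Z_t)$. Draw $X_{2,t}$ from the law $(1+\tau_tS)P_2$, where $\tau_t=h(2Z_t-1)/d_t^2$. Declare failure when $d_t\le U^{-1/4}$.

Before failure, Taylor's formula and the identity $(2Z_t-1)^2=1-4d_t$ show that the conditional drift of $d_t^{-20}$ is at most $h^2(C-d_t^{-23}/C)$. Summing over $t$ shows that failure has probability $O(U^{-3})$, and that $\mathbb E\sum\tau_t^2=O(nh^2)$ up to failure. Also, $\mathbb E\sum S_t=O(U)$ up to failure.

Compare the relay symbols with the process that continues i.i.d. $P_2$ after failure. By the chain rule and convexity, that process has divergence $O(nh^2)$ from $P_2^n$. Now (14) and Lemma 4 give $C_U\ge C_\infty-Ch^2$.

The rest of this section proves the upper bound on the loss in (c).

*Choice of the controls:*

For a small $\eta>0$, let $d(p)=(p-\eta)(1-\eta-p)$. For $1\le j<k$, let $u_j$ be $e^{-1/d}$ times a smooth positive function on $[\eta,1-\eta]$. Normalize it and define $J_j$ by
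$$\int u_j^2\,[p(1-p)]^{s_j}dp=1,\qquad J_j=\int (u_j')^2\,[p(1-p)]^{-s_j}dp .$$
After the substitution $dy=[p(1-p)]^{s_j}dp$, the number $J_j$ is the Dirichlet Rayleigh quotient on an interval of length $b_j$. Its infimum over smooth nonnegative functions of compact support is $\pi^2/b_j^2$. For small $\eta$, adding a small multiple of $e^{-1/d}$ puts any such function in the required form. So we can make every $J_j$ as close to $\pi^2/b_j^2$ as we wish. We fix the $u_j$, and constants may now depend on them.

Let $\Omega$ be the set of moment vectors $\mu=\mu^{k-1}$ with all $p_j\in(\eta,1-\eta)$, and write $d_j=d(p_j)$. Define
$$K_{k-1}=\Big(\frac{\Delta}{k\sigma^2}\Big)^2,\qquad K_{j-1}=\frac{K_j^2J_j}{j^2},\qquad\Theta_j=K_jr_{j+1}^{-s_j}.$$
The controls are the following functions on $\Omega$:
$$\xi_{k-1}=\frac{\Delta}{k\sigma^2},\qquad \xi_{j-1}=-\frac{\Theta_j}{j\,r_j}\,\frac{u_j'(p_j)}{u_j(p_j)}\quad(1\le j<k).\tag{15}$$
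They satisfy $|\xi_{j-1}|\le Cd_j^{-2}$. By (4), it suffices to achieve the loss
$$(w_1w_2+o(1))\,x_*,\qquad\text{where }x_*=\tfrac12\sigma^2K_0U^{-\alpha}.$$

*Generation of the battery laws:*

We represent the law of the scaled battery level, given the past relay symbols, by a polynomial. Put
$$n=\lceil U^{\alpha+2}\rceil,\qquad R=U^{1/(10(k+1))},\qquad\zeta=R^{-N},$$
where the fixed integer $N$ is so large that $\zeta\le n^{-3}$. For a polynomial $f$, define
$$\langle f\rangle_j=\int_0^1z^jf(z)\,dz,\qquad \|f\|=\max_{0\le z\le1}\frac{|f(z)|}{(z(1-z)+1/R)^N}.$$
We also use the operators $\mathsf Df=-hf'$ and $(\mathsf If)(z)=\int_0^zf$.

**Lemma 5.** *There is a degree bound, independent of $U$, such that the following hold for polynomials within that bound.*

1. *There are multiples $\chi_0,\dots,\chi_{k-1}$ of $(z(1-z))^N$ with $\langle\chi_i\rangle_j=\mathbf 1\{i=j\}$ for $0\le j<k$.*
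2. *On a neighborhood of $\bar\Omega$ there is a smooth family of probability densities $F_\mu$ with moments $\mu$. Each is $(z(1-z))^N$ times a polynomial that is at least $1/C$ on $[0,1]$.*
3. *$\|\mathsf Df\|\le ChR\|f\|$, and $\langle\mathsf Df\rangle_j=jh\langle f\rangle_{j-1}+O(\zeta\|f\|)$.*
4. *If $\langle f\rangle_j=0$ for $0\le j<k$, then $\|\mathsf If\|\le\|f\|$ and $\langle\mathsf If\rangle_j=0$ for $0\le j\le k-2$.*

*Proof:* See Appendix E.

We first define an *ideal process* of relay symbols, together with polynomials $f_t$ that depend only on $X_2^{t-1}$. Start from $f_1=F_\mu$ with all $p_j=1/2$. At step $t$, let $\mu_j=\langle f_t\rangle_j$ and $v_t=f_t-F_\mu$. Let $T$ be the first step at which
$$\min_jd_j\le R^{-1/2}\qquad\text{or}\qquad\|v_t\|\ge\varepsilon_kU^{2/5}.\tag{16}$$
For $t<T$, define the input laws $P_{1,t}=(1+\tau_1A)P_1$ and $P_{2,t}=(1+\tau_2S)P_2$, where
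$$\tau_1=\tau_*-w_2h\varepsilon_1\xi_0,\qquad\tau_2=\tau_*+w_1h\varepsilon_1\xi_0,\qquad\tau_*=\frac{w_2(w_1-w_2)x_*}{\lambda_1\sigma^2}.$$
Put $\tilde S=S-\tau_2\sigma^2$, which has mean zero under $P_{2,t}$. Since $(e^{x\mathsf D}f)(z)=f(z-hx)$, the operators
$$\Phi=\mathbb E_{P_{1,t}}e^{A\mathsf D},\qquad\Psi=\mathbb E_{P_{2,t}}e^{S\mathsf D},\qquad\Lambda=\mathbb E_{P_{2,t}}[\tilde Se^{S\mathsf D}]$$
are weighted sums of shifts. The operator $\Psi$ is invertible because $\mathsf D$ is nilpotent.

Draw $X_{2,t}$ from $P_{2,t}$ and set
$$G_t=\frac{\Delta}{k!\,\sigma^2}\mathsf D^{k-1}f_t-h^{3/2}\,\mathsf Iv_t+h\sum_{j=1}^{k-2}\sqrt{\varepsilon_j}\,\xi_j\chi_j,\tag{17}$$
$$f_{t+1}=\Psi^{-1}(\Phi f_t-\Lambda G_t)+\tilde S_tG_t+O(\zeta)\chi_0.\tag{18}$$
The last coefficient is chosen so that $\langle f_{t+1}\rangle_0=1$, and it is $O(\zeta)$ by Lemma 5. The three terms of (17) respectively cancel the mismatch, damp $v_t$, and steer the lower moments. By construction,
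$$\mathbb E_{P_{2,t}}\big[e^{S\mathsf D}f_{t+1}\big]=\Phi f_t+O(\zeta).\tag{19}$$
From step $T$ on, the ideal symbols are i.i.d. $P_2$.

**Lemma 6.** *Uniformly over $t<T$ and $1\le j<k$,*
$$\delta\mu_j=h\sqrt{\varepsilon_j}\,(\xi_j+o(1))\,\tilde S_t+\sigma^2h^2\varepsilon_j\,(-j\xi_{j-1}+o(1)),\tag{20}$$
*where the $o(1)$ terms depend only on the past. For $j=1$, the second term equals $-\sigma^2h^2\varepsilon_1\xi_0+O(\zeta)$. The probability that the second condition of (16) occurs by step $\min(T,n)$ is smaller than every power of $h$.*

*Proof:* See Appendix F.

**Lemma 7.** *For large $U$, $\Pr(T\le n)\le n^{-2}$. Moreover,*
$$\frac1n\sum_{t=1}^n\mathbb E[\xi_0^2;\,t<T]\to K_0.$$

*Proof:* See Appendix G.

*Encoding:*

We now realize the ideal process causally. For $t\le T$ we have $\|v_t\|=o(1)$. By Lemma 5, $f_t$ is positive where $z(1-z)\ge1/R$. It is $O(\zeta)$ on the rest of $[0,1]$ and, by Taylor's formula, within $O(h)$ of the endpoints. Let $\hat f_t$ be its positive part, restricted to $[0,1-2hE_{\max}]$ and normalized. Then $\hat f_t=f_t+O(\zeta)$ on an $O(h)$-neighborhood of $[0,1]$.

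For $t<T$, consider two densities:

- $q$ is the density of $Z+hA$, where $Z\sim\hat f_t$ and $X_1\sim P_{1,t}$ are independent.
- $q'$ is the density of $Z'+hS$, where $X_2\sim P_{2,t}$ and $Z'$ has the corresponding density $\hat f_{t+1}$.

By (19), $\int|q-q'|\le C\zeta$. The variable $V$ consists of $Z_1\sim\hat f_1$ and independent random numbers for the relay.

**Transmitter:** At step $t$, it draws $X_{1,t}$ from $P_{1,t}$.

**Relay:** It computes $x=Z_t+hA_t$. With probability $\min\{1,q'(x)/q(x)\}$, it draws $(X_{2,t},Z_{t+1})$ from the law of $(X_2,Z')$ given $Z'+hS=x$. Otherwise it declares failure. It also declares failure on reaching step $T$.

Before failure, $Z_{t+1}-Z_t=h(A_t-S_t)$ and $Z_t\in[0,1-2hE_{\max}]$. The failing step drains at most $E_{\max}$, and later steps add energy. So (13) holds.

*Analysis of the rate:*

On the event of no failure, the law of $(X_2^{t-1},Z_t)$ is dominated by the ideal law of $X_2^{t-1}$ times $\hat f_t$. This follows by induction, because the accepted value of $x$ then has density at most $\min(q,q')\le q'$ relative to the ideal probability of the history. Consequently failure has probability at most
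$$\Pr(T\le n)+Cn\zeta\le Cn^{-2}.$$
The actual and ideal relay sequences are within this distance in total variation.

By (3),
$$H(P_{1,t})=C_\infty-\lambda_1\sigma^2\tau_1-D(P_{1,t}\|P_1).$$
Also $D(P_{i,t}\|P_i)=(1+o(1))\sigma^2\tau_i^2/2$. Since $\mu_1$ is bounded, Lemma 6 gives
$$\sum_t\mathbb E[h\varepsilon_1\xi_0;\,t<T]=O(U)=o(nU^{-\alpha}).$$
Using Lemma 7 and (14), we obtain
$$\tfrac1nH(X_1^n|V)\ge C_\infty-\lambda_1\sigma^2\tau_*-w_2^2x_*-o(U^{-\alpha}),$$
$$\tfrac1nI(X_2^n;Y_3^n)\ge C_\infty+\lambda_2\sigma^2\tau_*-w_1^2x_*-o(U^{-\alpha}).$$
By the choice of $\tau_*$ and the identity $w_1\lambda_1=w_2\lambda_2$, both right sides equal $C_\infty-w_1w_2x_*-o(U^{-\alpha})$. Apply Lemma 4, let $U\to\infty$, and then let $J_j\to\pi^2/b_j^2$. This completes the proof. ∎

## IV. Two-Hop Energy Harvesting Relay Channel With Large Battery: Noise in the First Hop

The numerical results of [11] suggest that noise does more harm in the first hop than in the second. Theorem 1 shows that the exponents $10,34,\dots$ remain possible with a noisy second hop. We now show that random harvested energy rules them out.

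### A. Main result

**Theorem 2.** *Assume (A1) and (A2), and suppose that $a(Y_2)$ is not a deterministic function of $X_1$. Then $\liminf U^2(C_\infty-C_U)>0$.*

*Proof:* Take a code from Lemma 1 with $\gamma=C_\infty-C_U+U^{-3}$ and $n\ge U^4$. We may assume that $\gamma$ is small. By (6), Pinsker's inequality and (A1), the time-averaged law of $X_{1,t}$ is within $O(\sqrt\gamma)$ of $P_1$. Hence
$$\bar{\mathbb E}\operatorname{Var}(A_t|X_{1,t})\ge1/C.$$
Let $\mathcal G_t=\sigma(M,Y_3^{t-1})$ and $I_t=I(X_{2,t};Y_{3,t}|\mathcal G_t)$. By (6), $\sum_tI_t\le Cn\gamma$.

Given $\mathcal G_t$, the variable $A_t$ is independent of $(B_t,S_t)$. Since $B_{t+1}=B_t-S_t+A_t-O_t$,
$$\operatorname{Var}(B_{t+1}|\mathcal G_t)\ge\operatorname{Var}(B_t|\mathcal G_t)+\operatorname{Var}(A_t|X_{1,t})-2\operatorname{Cov}(B_t,S_t|\mathcal G_t)-CU\,\mathbb E[O_t|\mathcal G_t].$$
The covariance equals $\operatorname{Cov}(B_t,g_1(Y_{3,t})|\mathcal G_t)$. By Pinsker's inequality and data processing, its mean absolute value is at most $CU\sqrt{I_t}$. The same two inequalities give
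$$\mathbb E\operatorname{Var}(B_{t+1}|\mathcal G_t)\le\mathbb E\operatorname{Var}(B_{t+1}|\mathcal G_{t+1})+U^2I_t.$$
Averaging over $t$ yields
$$1/C\le U\sqrt\gamma+U\gamma+U^2\gamma+U^2/n.$$
So $U^2\gamma$ is bounded away from zero. ∎

## V. Numerical Results

We evaluate Theorem 1 for several channels. The values are asymptotic in $U$.

**Loss per pulse.** Consider the model of [11, Sec. III], with $a(x)=x$, $c(x)=mx$ and $m>1$. Put $p=P_1(1)$. Then
$$\mathbb EA^2=p(1-p)<p(m-p)=\mathbb ES^2.$$
So $k=2$, and the loss is $\Theta(U^{-2})$ whenever (A1) and (A2) hold.

**Loss per slot.** Take noiseless binary hops with $a(x)=x$ and $c(x)=x+\ell$, where $0<\ell<1$ is a standby drain. Then $P_1(1)=(1+\ell)/2$, $P_2(1)=(1-\ell)/2$ and $w_1=w_2=1/2$. Both variances equal $\sigma^2=(1-\ell^2)/4$, and the third moments differ by $\Delta=-2\ell\sigma^2$. Thus $k=3$ for every $\ell$, with $b_1=1/30$ and $b_2=1$. Writing $H_b$ for binary entropy, we obtain
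$$C_U=H_b\Big(\frac{1-\ell}2\Big)-\Big(\frac{50\pi^6}{729}+o(1)\Big)\frac{\ell^8(1-\ell^2)}{U^{10}}.$$
For $\ell=1/4,\ 1/2,\ 3/4$, the constant $\kappa$ is about $0.00094,\ 0.193,\ 2.89$.

**Every $k\ge3$ occurs.** Take noiseless hops. Give the first hop $\binom ki4^{k-i}$ symbols of energy $i$ for each odd $i\le k$. Give the second hop $\binom ki4^i$ symbols of cost $i$ for each even $i\le k$, including $i=0$. The laws $P_1\propto4^{a}$ and $P_2\propto4^{-c}$ have equal entropies and mean energy $k/2$, so they are optimal. The energies are $\mathrm{Bin}(k,1/2)$ variables conditioned to be odd and even. Their moments first differ at order $k$.

**Comparison with state-dependent codes.** The rate in [11, Th. 1] has the form $\min\{H(X_1|X_2,B),I(X_2;Y_3|B)\}$, with a stationary battery level $B$. Under the assumptions of Theorem 1, suppose that a rate of this form equals $C_\infty-\gamma$.

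By (3), the mean overflow is $O(\gamma)$, and the law of $(X_1,X_2)$ given $B$ is on average within $O(\sqrt\gamma)$ of $P_1\times P_2$. So the battery increment has mean square at least $\sigma^2-O(\sqrt\gamma)$, while its conditional drift has mean absolute value $O(\sqrt\gamma)$. Stationarity of $B^2$ gives $\sigma^2\le CU\sqrt\gamma$. Rates of this form therefore lose at least order $U^{-2}$, which is not optimal when $k\ge3$.

## VI. Discussions and Conclusions

Under (A1) and (A2), we determined the order of the finite-battery loss for a noiseless first hop. We found its leading constant when both hops are noiseless and the two energy variances agree. The scheme that attains this constant keeps the battery level hidden from the receiver and controls the moments of its conditional law. Three questions remain.

**The constant for $k=2$:** The moments then move on the same time scale, so the averaging in Lemmas 3 and 7 does not apply.

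**The constant for a noisy second hop:** Our bounds differ by the factor $\rho^{2^k-1}$. Without feedback, the relay does not know the receiver's posterior.

**Achievability for a noisy first hop:** Theorem 2 is only a converse, and we have not given a matching scheme.

## Appendix A

Take codes of a fixed rate $R_0$ with $C_\infty-R_0<\gamma$ and vanishing error probability. As $n\to\infty$, Fano's inequality and data processing give
$$nR_0-o(n)\le I(M;Y_3^n)\le I(M;Y_2^n).$$
By (3),
$$I(M;Y_2^n)=nC_\infty-\lambda_1\sum_t\mathbb EA_t-D(P_{Y_2^n}\|Q_1^n),$$
$$I(M;Y_3^n)=nC_\infty+\lambda_2\sum_t\mathbb ES_t-D(P_{Y_3^n}\|Q_2^n)-I(X_2^n;Y_3^n|M).$$
Add these with weights $w_1$ and $w_2$, and use $\sum_t(S_t-A_t+O_t)=B_1-B_{n+1}\le U$. This gives (6) for large $n$. ∎

## Appendix B

Put $Z_t=B_t/U$. Then
$$Z_{t+1}+hS_t+hO_t=Z_t+hA_t .$$
Raise both sides to the power $j$ and apply $\mathbb E_t$. Dropping $O_t$ causes an error of mean absolute value $O(h\gamma)$.

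By (6), the chain rule and Pinsker's inequality, the law of $Y_{2,t}$ given $Y_2^{t-1}$ is on average within $O(\sqrt\gamma)$ of $Q_1$. Likewise, the law of $Y_{3,t}$ given $Y_3^{t-1}$ is on average within $O(\sqrt\gamma)$ of $Q_2$. Below, $\approx$ denotes equality up to an error of mean absolute value $O(\sqrt\gamma)$.

The level $Z_t$ is a function of $Y_2^{t-1}$, and $Y_{2,t}$ is independent of $Y_3^{t-1}$ given $Y_2^{t-1}$. So, for $i\ge1$,
$$\mathbb E_t[Z_t^{j-i}A_t^i]\approx\mu_{j-i,t}\,\mathbb EA^i.$$
Given $X_{2,t}$, the output $Y_{3,t}$ is independent of $(Z_{t+1},Y_3^{t-1})$. So
$$\mathbb E_t[Z_{t+1}^{j-i}S_t^i]=\mathbb E_t[\mu_{j-i,t+1}\,g_i(Y_{3,t})]\approx\mu_{j-i,t}\,\mathbb ES^i+\mathbb E_t[\delta\mu_{j-i}\,g_i(Y_{3,t})].$$
These terms carry the factor $\binom jih^i$. The moments of $A$ and $S$ cancel for $i<k$, and $\delta\mu_0=0$. This proves (7).

For (8), average the identity $\mu_{j,t+1}^2-\mu_{j,t}^2=2\mu_{j,t}\delta\mu_j+(\delta\mu_j)^2$ and use $0\le\mu_{j,t}\le1$. ∎

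## Appendix C

Work along a sequence with $U^\alpha\gamma\to L$, so that $\sqrt\gamma\le Ch\varepsilon_1$. Induction on $j$ in (7) and (8) gives
$$\bar{\mathbb E}|\mathbb E_t\delta\mu_j|+\bar{\mathbb E}(\delta\mu_j)^2\le Ch^2\varepsilon_j\qquad(1\le j\le k).\tag{21}$$
Define
$$\xi_0=\frac{\mathbb E_t(S_t-A_t)}{\sigma^2h\varepsilon_1},\qquad\xi_j=\frac{\mathbb E_t[\delta\mu_j\,g_1(Y_{3,t})]}{\sigma^2h\sqrt{\varepsilon_j}}\quad(1\le j<k).$$
These variables are bounded in mean square. With an error that tends to zero in mean,
$$\frac{\mathbb E_t\delta\mu_j}{\sigma^2h^2\varepsilon_j}=-j\xi_{j-1}+\mathbf 1\{j=k\}\frac\Delta{\sigma^2}+o(1).\tag{22}$$
For $j\ge2$, this follows from (7) and (21). For $j=1$, it follows from $\mathbb E_t\delta\mu_1=h\mathbb E_t(A_t-S_t-O_t)$.

Pass to a subsequence along which $(\mu^{k-1},\xi_0,\dots,\xi_{k-1})$, sampled at a uniform time, converges in law. Let $\varphi\ge0$ be a smooth function of $\mu^{j-1}$, and let $\psi$ be a convex $C^2$ function of $\mu_j$. Then
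$$\delta(\varphi\psi)=\varphi\,\delta\psi+\psi\,\delta\varphi+\delta\varphi\,\delta\psi .$$
The left side has average $O(1/n)$. By (21), the last two terms have averages $O(h^2\varepsilon_{j-1})$ and $O(h^2\sqrt{\varepsilon_{j-1}\varepsilon_j})$. Hence
$$\bar{\mathbb E}[\varphi\,\delta\psi]=o(h^2\varepsilon_j).\tag{23}$$
Taking $j=k$ and $\psi(x)=x$, and using (22), gives the first statement of (9).

For $j<k$, write $\delta\psi=\psi'\,\delta\mu_j+\Gamma$, where $\Gamma\ge0$ by convexity. The conditional law of $Y_{3,t}$ tends in probability to $Q_2$, which has full support. So (21) shows that the maximum of $|\delta\mu_j|$ over the values of $Y_{3,t}$ tends to zero in probability. Also $\mathbb E_tg_1^2\to\sigma^2/\rho$ in probability. Taylor's formula and the Cauchy–Schwarz inequality now give
$$\frac{\mathbb E_t\Gamma}{\sigma^2h^2\varepsilon_j}\ge\frac\rho2\,\psi''(\mu_j)\,\xi_j^2-o(1)\quad\text{in probability.}$$
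In (23), apply Fatou's lemma to this nonnegative term and uniform integrability to the linear term. In the limit,
$$\mathbb E\big[\varphi\,(\rho\,\xi_j^2\psi''-2j\,\xi_{j-1}\psi')\big]\le0.$$
Since $\varphi$ is arbitrary, this gives (10) for each $\psi$. A countable dense family gives it for all $\psi$ simultaneously.

Finally, let $x_1=\mathbb E_tA_t$ and $x_2=\mathbb E_tg_1(Y_{3,t})=\mathbb E_tS_t$. Both tend to zero in probability. Moving the mean of a centered variable of variance $s^2$ to a small value $x$ costs divergence at least $(1-o(1))x^2/(2s^2)$. Apply this to the laws of $Y_{2,t}$ and $Y_{3,t}$ given $Y_3^{t-1}$. By (6) and convexity, their weighted divergences have average at most $\gamma$. Moreover,
$$w_1x_1^2+\rho w_2x_2^2\ge\rho w_1w_2(x_1-x_2)^2.$$
Divide by $U^{-\alpha}=h^2\varepsilon_1^2$ and apply Fatou's lemma. This gives the second statement of (9). ∎

## Appendix D

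Replace $V$ by the causal map $x_1^n\mapsto x_2^n$ that it induces. This makes $V$ finite-valued and cannot decrease $H(X_1^n|V)$.

Consider a frame that starts with a full battery. The transmitter sends $X_{1,t}$ in slot $t$, and the relay sends $X_{2,t}$ in slot $t+1$. In all other slots they use the most energetic and the cheapest symbol, respectively.

The reserve $N_t=B_{t+1}-c(X_{2,t})$ satisfies $N_0\ge U-E_{\max}$ and
$$N_t\ge\min\{N_{t-1},U-E_{\max}\}+A_t-S_t.$$
By (13), $N_t\ge0$ for all $t$. Since $\max a>\min c$, a further $O(U)$ slots refill the battery.

Frames are uses of a memoryless relay channel with transmitter input $X_1^n$, relay input $V$, relay output $X_1^n$ and receiver output $Y_3^n$. The decode-and-forward theorem [18] shows that every rate per frame below
$$\min\{H(X_1^n|V),\ I(V,X_1^n;Y_3^n)\}$$
is achievable. The second term equals $I(X_2^n;Y_3^n)$.

The superposition codewords use only pairs in the support of $(V,X_1^n)$. So (1) holds whenever the relay decodes correctly. As the first hop is noiseless, correct decoding at the relay depends only on the message. We discard the vanishing fraction of messages for which it fails. ∎

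## Appendix E

The Gram matrix of $1,z,\dots,z^{k-1}$ for the weight $(z(1-z))^N$ is invertible. This gives the $\chi_i$.

Consider the densities that equal this weight times a polynomial positive on $[0,1]$. They approximate every point mass. Their moment vectors therefore form a dense convex subset of the moment set, and such a subset contains the interior. Adding small combinations of $\chi_1,\dots,\chi_{k-1}$ gives a smooth family near each interior point. A finite partition of unity joins these families near the compact set $\bar\Omega$. This defines $F_\mu$ and fixes the degree bound.

The weight in $\|\cdot\|$ varies by a factor of at most $2^N$ on any subinterval of $[0,1]$ of length $1/R$. Markov's polynomial inequality on these intervals gives $\|f'\|\le CR\|f\|$. The moment formula follows by integration by parts, since $|f(0)|,|f(1)|\le\zeta\|f\|$.

For the last statement, $\mathsf If$ vanishes at both endpoints. Integrating from the nearer endpoint gives the norm bound. Integration by parts gives $\langle\mathsf If\rangle_j=-\langle f\rangle_{j+1}/(j+1)$. ∎

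## Appendix F

For $t<T$ we have
$$\|f_t\|\le C,\qquad|\xi_j|\le CR,\qquad\tau:=|\tau_1|+|\tau_2|\le Ch\varepsilon_1R.$$
Since $k\ge3$, we also have $\mathbb EA^2=\sigma^2$ and $\varepsilon_{j-1}\le h\varepsilon_j$ for $1\le j\le k$.

Expand
$$\Psi^{-1}\Phi=1+\sum_{i\ge1}c_i\mathsf D^i,\qquad\Psi^{-1}\Lambda=\sum_{i\ge1}c_i'\mathsf D^i.$$
The sums are finite and their coefficients are bounded. Comparing moment generating functions gives
$$c_1=-\sigma^2h\varepsilon_1\xi_0,\qquad c_i=O(\tau)\ \ (i<k),\qquad c_k=\frac\Delta{k!}+O(\tau),\qquad c_1'=\sigma^2+O(\tau).$$
By (18), $f_{t+1}-f_t=L_t+\tilde S_tG_t+O(\zeta)\chi_0$, where
$$L_t=\sum_ic_i\mathsf D^if_t-\sum_ic_i'\mathsf D^iG_t.\tag{24}$$

*The moments.* Lemma 5 and (17) give $\langle G_t\rangle_0=O(\zeta)$ and
$$\langle G_t\rangle_j=h\sqrt{\varepsilon_j}\,\xi_j+O(\zeta)\quad(1\le j\le k-2),\qquad\langle G_t\rangle_{k-1}=h\varepsilon_k\big(\xi_{k-1}+O(U^{-1/10})\big).$$
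Hence $\langle L_t\rangle_1=c_1h+O(\zeta)$. For $2\le j<k$, the first sum in (24) contributes $O(h\tau)=o(h^2\varepsilon_j)$ to $\langle L_t\rangle_j$. The second contributes $-j\sigma^2h\langle G_t\rangle_{j-1}+o(h^2\varepsilon_j)$. This proves (20). Each step changes $\mu$ by $O(h^2R)$, so $\mu$ is still in $\Omega$ at step $T$.

*The remainder.* Lemma 5 gives $\|G_t\|\le Ch\varepsilon_kR^{k-1}$. In (24), the term $(\Delta/k!)\mathsf D^kf_t$ is cancelled by the first term of (17). Bounding the other terms by Lemma 5 gives
$$\|L_t+\sigma^2h^{5/2}v_t\|\le Ch^3\varepsilon_kR^{k+1}.$$
By (20) and Taylor's formula, the increment of $F_\mu$ has norm $O(h\varepsilon_kR)$, and its conditional mean has norm $O(h^3\varepsilon_kR^2)$. Since $R^{k+1}=U^{1/10}$,
$$v_{t+1}=(1-\sigma^2h^{5/2})v_t+\Xi_t+O(h^3\varepsilon_kU^{1/10}),$$
where $\Xi_t$ is a martingale difference with $\|\Xi_t\|\le Ch\varepsilon_kU^{1/10}$. Set $\Xi_t=0$ for $t\ge T$.

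Solve this recursion from $v_1=0$. The last terms contribute $O(\varepsilon_kU^{-2/5})$. The squared bounds on the discounted martingale terms sum to $O(\varepsilon_k^2U^{7/10})$.

Since $\|f'\|\le CR\|f\|$, the norm is determined within a factor of two by a grid of $O(R)$ points. Apply Azuma's inequality at each grid point and each step. The threshold $\varepsilon_kU^{2/5}$ is reached with probability at most $CnR\exp(-U^{1/10}/C)$. ∎

## Appendix G

*Confinement.* Fix $\beta>0$. On $\Omega$, the functions $r_j$ and $\Theta_j$ are bounded above and below by positive constants. Furthermore,
$$\frac{\partial p_j}{\partial\mu_j}=\frac1{r_j},\qquad\frac{u_j'}{u_j}=\frac{d'}{d^2}+O(1),\qquad(d')^2=(1-2\eta)^2-4d.$$
Before $T$, one step changes $d_j$ by $o(d_j)$. The coordinates $\mu_i$ with $i<j$ have drift and mean square increment $O(h^2\varepsilon_iR^2)=o(h^2\varepsilon_j)$. By Taylor's formula, (15) and (20), the conditional drift of $d_j^{-\beta}$ is therefore at most
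$$h^2\varepsilon_j\big[-d_j^{-\beta-3}/C+C(1+\xi_j^2)d_j^{-\beta-2}\big].$$
By Young's inequality, after changing $C$, this is at most
$$h^2\varepsilon_j\big[-d_j^{-\beta-3}/C+C(1+\xi_j^2)^{\beta+3}\big].$$
Sum over the steps $t\le n$ with $t<T$, and note that $nh^2\varepsilon_j\to\infty$. The function $\xi_{k-1}$ is constant, and $|\xi_j|\le Cd_{j+1}^{-2}$ for $j<k-1$. Downward induction on $j$ gives, for every $\beta$,
$$\frac1n\sum_{t\le n}\mathbb E[d_j^{-\beta};\,t<T]\le C_\beta,\qquad\mathbb E\big[d_j^{-\beta}\text{ at step }\min(T,n)\big]\le C_\beta n.\tag{25}$$
Thus the first condition of (16) stops the process by step $n$ with probability at most $C_\beta nR^{-\beta/2}$. Taking $\beta$ large and using Lemma 6 gives $\Pr(T\le n)\le n^{-2}$.

*Averaging.* Sample $\mu$ at a uniform step $t\le n$, on the event $t<T$. By (25), every subsequential limit law is a probability measure on the open set $\Omega$, and all powers of the $\xi_j$ are uniformly integrable.

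For smooth $\varphi$ and $\psi$, sum the increments of $\varphi(\mu^{j-1})\psi(\mu_j)$ and divide by $n\sigma^2h^2\varepsilon_j$. By (20), the slower coordinates, the cross terms and the Taylor remainder vanish in the limit. Hence
$$\mathbb E\big[\varphi\,(\tfrac12\xi_j^2\psi''-j\xi_{j-1}\psi')\big]=0.\tag{26}$$
We claim that $\mathbb E[\xi_j^2|\mu^j]=\Theta_j$. This is clear for $j=k-1$. Suppose that it holds for some $j\ge1$. By (15) and (26), the conditional law of $\mu_j$ given $\mu^{j-1}$ integrates
$$\frac{\Theta_j}{u_j^2}\,\frac{\partial}{\partial\mu_j}\big(u_j^2\psi'\big)$$
to zero. Here $u_j^2\psi'$ can be any smooth function with compact support in the open interval allowed for $\mu_j$. So the conditional law has density proportional to $u_j^2/\Theta_j$.

Equivalently, $p_j$ has conditional density $u_j^2[p(1-p)]^{s_j}$. By (5) and (15),
$$\mathbb E[\xi_{j-1}^2|\mu^{j-1}]=\frac{K_j^2J_j}{j^2}\,r_j^{-2s_j-2}=\Theta_{j-1}.$$
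This proves the claim. Since $r_1=1$, every limit law has $\mathbb E\xi_0^2=K_0$. ∎
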